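\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\hz}{\hat{\boldsymbol z}}

\title{A Short Proof of Finite Convergence\\ for Disjunctive Benders Decomposition}
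\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fang, Sin, and Byeon that disjunctive Benders decomposition solves a mixed-binary linear program in finitely many iterations with a purely continuous master problem. Their proof appeals to the convergence theorem for lift-and-project cuts. Ours uses one chain of inclusions and the fact that a polyhedron has finitely many faces. It covers separable subproblems and allows the oracle to return any optimal multipliers, basic or not. A change to one step extends the theorem from linear normalizations to all norms. We also derive their duality theorem for the cut-generating program from a single separation argument.
\end{abstract}

\section{Introduction}
Benders decomposition (BD) \cite{benders} solves a mixed-integer program by alternating between a master problem and linear subproblems. Its cuts carry no integrality information, so the master is normally itself a mixed-integer program. Fang, Sin, and Byeon \cite{fsb} add disjunctive cuts, computed with the usual Benders oracles, and show that for binary variables a linear master then suffices \cite[Theorem~2]{fsb}. This paper gives a direct proof of that result.

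\subsection{Problem statement}
We work with the Benders reformulation in the variables $\bz=(\bx,\boldsymbol t)\in\R^{n_x}\times\R^N$:
\begin{equation}\label{prob}
\min\Big\{\boldsymbol c^\top\bx+\sum_{j\in[N]}t_j:\ \bz\in\cP,\ \ z_1,\dots,z_\ell\in\{0,1\}\Big\},
\qquad \cP:=\{\bz\in\cL:\bx\in\mathcal X_{LP}\}.
\end{equation}
Here $\ell\le n_x$, and $\mathcal X_{LP}$ is a polytope whose constraints include finite bounds on every variable, with $0\le x_j\le1$ for $j\in[\ell]$. The set
\[
\cL:=\{(\bx,\boldsymbol t):t_j\ge f_j(\bx),\ \forall j\in[N]\},\qquad
f_j(\bx):=\min_{\boldsymbol y}\{\boldsymbol d_j^\top\boldsymbol y:B_j\boldsymbol y\ge\boldsymbol b_j-A_j\bx\},
\]
is a polyhedron, each subproblem being assumed dual feasible. The separable case is $N>1$. As in \cite{fsb}, $\cL$ is accessed through a \textsc{typicalOracle}. Given a point, it either confirms membership in $\cL$ or returns \emph{Benders cuts}, that is, inequalities valid for $\cL$ that the point violates.

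\subsection{Motivating example}\label{sec:example}
The classical way to prove finiteness is to show that only finitely many cuts can ever be produced. For the oracle of \cite{fsb}, this need not be true. Consider
\[
\min\{t:\ t\ge|2x_1-1|,\ x_1\in\{0,1\},\ 0\le x_2\le1\},
\]
with cuts normalized so that the coefficient of $t$ is at most one. At the vertex $(\frac12,0,0)$, every inequality $t\ge1-ax_2$ with $a\ge0$ is a most violated cut. The oracle may return any of them, say the one with $a=2$. The master may then move to $(\frac12,1,0)$, where the most violated cuts are $t\ge1-a(1-x_2)$ with $a\ge0$. If $a=2$ is chosen again, the next vertex is $(\frac12,\frac12,0)$, and the cut $t\ge1$ solves the problem.

The oracle chose twice from a continuum. However, the three \emph{sets} of most violated cuts are distinct faces of one polyhedron. These faces are what we count.

\subsection{Related literature}
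The rule for selecting disjunctions is that of the specialized lift-and-project algorithm of Balas, Ceria, and Cornu\'ejols \cite{bcc}, which builds on Jeroslow \cite{jeroslow}. Its finite convergence is \cite[Theorem~3.1]{bcc}. The simplest proof we know is the textbook version \cite[Theorem~5.24]{ccz}, and \cite{fsb} argues by reduction to this theorem. We keep two ideas from this line of work: cuts of lower index eventually stop changing, and the trailing binary coordinates of a vertex confine the argument to a face. The behavior of lift-and-project cuts on faces is studied in general in \cite{cp}.

Counting faces is not new in itself. Fang, Yang, Byeon, and Wang \cite[Appendix~A.2]{fybw} use it to bound the number of ordinary Benders cuts obtained from arbitrary optimal dual solutions. Boyd \cite{boyd} studies the convergence of cuts that are deepest in an arbitrary norm for a fixed polyhedron. Our proof of the duality theorem adapts the standard proof of minimum norm duality \cite[Section~5.13]{luenberger}.

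Section~\ref{sec:discussion} compares our argument with the earlier proofs.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \emph{A direct proof of finite convergence.} We prove \cite[Theorem~2]{fsb}, including the property of the oracle on which it depends, without using any result of \cite{fsb} or \cite{bcc}. The argument involves no bases and no Farkas description of the cuts.
\item \emph{An elementary proof of duality.} We prove \cite[Theorem~1]{fsb} without conjugate functions or infimal convolution.
\item \emph{An extension to all norms.} The normalization need not be linear. In particular, the Euclidean norm is allowed.
\end{itemize}

\subsection{Notation and preliminaries}
We write $[n]=\{1,\dots,n\}$. For a set $\cS$, the cone of its valid inequalities is $\cS^*:=\{(\ba,\alpha_0):\ba^\top\bz\ge\alpha_0,\ \forall\bz\in\cS\}$. The polar of this cone is $(\cS^*)^\circ:=\{\boldsymbol v:\boldsymbol v^\top\boldsymbol a\le0,\ \forall\boldsymbol a\in\cS^*\}$. Throughout, $\cC$ is a nonempty compact convex set, with support function $\sigma_\cC(\ba):=\max_{\boldsymbol u\in\cC}\ba^\top\boldsymbol u$ and gauge $\gamma_\cC(\bs):=\inf\{\tau\ge0:\bs\in\tau\cC\}$. We use three textbook facts \cite{rockafellar}.
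\begin{enumerate}[label=(F\arabic*)]
\item The maximizers of a linear function over a polyhedron form a face, and a polyhedron has finitely many faces.
\item If $\cS$ is a finite union of polyhedra, then $\cS^*$ is a polyhedral cone. (By the Minkowski--Weyl theorem, validity need only be tested on finitely many points and rays.)
\item Two disjoint nonempty closed convex sets, one of them compact, can be strictly separated by a hyperplane.
\end{enumerate}
Fact (F3) is needed only for Theorem~\ref{theo:dual}.

\subsection{Organization of the paper}
Section~\ref{sec:cgp} treats the cut-generating program and its dual. Section~\ref{sec:main} describes the oracle and the algorithm and states the convergence theorem. Section~\ref{sec:norms} extends it to norms, Section~\ref{sec:discussion} compares proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains all proofs in full.

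\section{Cut-generating program and its dual}\label{sec:cgp}
Given a set $\cS$ and a point $\hz$, the cut-generating program looks for a most violated normalized inequality:
\begin{equation}\label{cgp}\tag{\texttt{CGP}}
\sup\{\alpha_0-\ba^\top\hz:\ (\ba,\alpha_0)\in\cS^*,\ \sigma_\cC(\ba)\le1\}.
\end{equation}
Only its objective depends on $\hz$. Let $\cK:=\overline{\conv}(\cS)$. If $(\ba,\alpha_0)$ is feasible and $\bz\in\cK\cap(\hz+\tau\cC)$ with $\tau\ge0$, then
\begin{equation}\label{weak}
\alpha_0-\ba^\top\hz\ \le\ \ba^\top(\bz-\hz)\ \le\ \tau\sigma_\cC(\ba)\ \le\ \tau .
\end{equation}
The dual problem introduced in \cite{fsb} is
\begin{equation}\label{dcgp}\tag{\texttt{DCGP}}
\inf\{\tau\ge0:\ \bs=\bz-\hz,\ \ \zeta=1,\ \ (-\bz,\zeta)\in(\cS^*)^\circ,\ \ \bs\in\tau\cC\}.
\end{equation}

\begin{theo}[{\cite[Theorem~1]{fsb}}]\label{theo:dual}
Problems \eqref{cgp} and \eqref{dcgp} have the same value, namely
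\[
d:=\inf\{\tau\ge0:(\hz+\tau\cC)\cap\cK\ne\emptyset\}=\inf_{\bz\in\cK}\gamma_\cC(\bz-\hz)\in[0,\infty].
\]
If $d$ is finite, these infima are attained.
\end{theo}

The convergence proof uses only the easy half of this theorem, inequality \eqref{weak}.

\section{Proposed proof: counting optimal faces}\label{sec:main}

\subsection{\textsc{disjunctiveOracle}}
The oracle of \cite[Routines~1 and~2]{fsb} receives a point $\hz$, an index $i\in[\ell]$, and a finite list $\Gamma$ of earlier cuts. Let $\cQ$ consist of the points of $\cP$ that satisfy $\Gamma$, and put
\[
\cQ^0:=\cQ\cap\{z_i\le0\},\qquad\cQ^1:=\cQ\cap\{z_i\ge1\}.
\]
For $r=0,1$, the oracle keeps a system $G^r\bz\ge\boldsymbol g^r$. It consists of the constraints of $\cQ^r$, with those of $\cL$ replaced by finitely many inequalities valid for $\cP$. Among these is an affine lower bound in $\bx$ on each $t_j$, either a constant or an optimality cut. The oracle solves
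\begin{equation}\label{R}\tag{\texttt{R}}
\begin{aligned}
\min\ \tau\quad\text{s.t.}\quad
&[\ba]\ \ \bs=\bw^0+\bw^1-\hz,\qquad[\alpha_0]\ \ \lambda_0+\lambda_1=1,\\
&G^r\bw^r\ge\lambda_r\boldsymbol g^r,\ \ \lambda_r\ge0\quad(r=0,1),\qquad\bs\in\tau\cC,\ \ \tau\ge0 .
\end{aligned}
\end{equation}
It submits $\bw^r/\lambda_r$ to \textsc{typicalOracle} for each $r$ with $\lambda_r>0$, appends any Benders cuts to both systems, and solves again. When no cut is returned, it outputs optimal Lagrange multipliers $(\ba,\alpha_0)$ of the two equations.

\begin{prop}\label{prop:oracle}
Suppose the oracle stops with optimal value $\hat\tau$, and let $\cS=\cQ^0\cup\cQ^1$. Then its output is an optimal solution of \eqref{cgp} with value $\hat\tau$, and $\hz+\hat\tau\cC$ meets $\conv(\cS)$.
\end{prop}

\subsection{Finite convergence}
Algorithm~\ref{algo} restates the specialized algorithm of \cite[Section~3.4]{fsb}.

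\begin{algorithm}[h]
\caption{Disjunctive Benders decomposition with a continuous master}\label{algo}
\begin{algorithmic}[1]
\State $\cM\gets$ the polyhedron $\cP$ with only a subset of the constraints of $\cL$
\Loop
\State $\hz\gets$ a vertex of $\cM$ minimizing the objective of \eqref{prob}
\If{\textsc{typicalOracle} rejects $\hz$} add its Benders cuts to $\cM$
\ElsIf{$\hat z_1,\dots,\hat z_\ell\in\{0,1\}$} \Return $\hz$
\Else
\State $i\gets$ the largest index in $[\ell]$ with $0<\hat z_i<1$; \ $\Gamma\gets$ all earlier $j$-cuts with $j<i$
\State $(\ba,\alpha_0)\gets\textsc{disjunctiveOracle}(\hz,i,\Gamma)$
\State Add $\ba^\top\bz\ge\alpha_0$ to $\cM$ and call it an \emph{$i$-cut}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The theorem in \cite{fsb} presupposes that the steps of the algorithm can be carried out. We make this explicit.

\begin{assu}\label{assu}
\begin{enumerate}[label=(\roman*)]
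\item Problem \eqref{prob} is feasible, and the first master has an optimal vertex.
\item Each problem \eqref{R} that arises has an optimal solution and optimal multipliers.
\item \textsc{typicalOracle} is finitely convergent: every call of \textsc{disjunctiveOracle} ends, and so does every sequence of consecutive Benders iterations in Algorithm~\ref{algo}.
\end{enumerate}
\end{assu}

\begin{rema}
Without these conditions, the algorithm is undefined or fails to return a solution. Condition (iii) holds whenever the Benders cuts come from a finite list, such as the extreme points and rays of the dual subproblems, because each rejection produces a member of the list not yet in the current system. Arithmetic is exact. The routines in \cite{fsb} test $\lambda_r>\epsilon$, but their analysis treats the other case as $\lambda_r=0$, and we do the same.
\end{rema}

\begin{theo}[{\cite[Theorem~2]{fsb}}]\label{theo:main}
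Let Assumption~\ref{assu} hold, and suppose that $\sigma_\cC(\ba)\le1$ is equivalent to finitely many linear constraints. Then Algorithm~\ref{algo} stops after finitely many iterations with an optimal solution of \eqref{prob}. This holds for every $N$ and every choice of optimal vertices and optimal multipliers.
\end{theo}

The idea is the one seen in Section~\ref{sec:example}. In an infinite run, two calls of the oracle have the same optimal face. The later point then satisfies one of its own most violated cuts, so it lies in the convex hull of the disjunction. A vertex of the master cannot do so. The proof is in Appendix~\ref{proof:main}.

\section{Further results for other normalizations}\label{sec:norms}
Linearity of the normalization is used in only one step of the proof. When $\cC$ is a neighborhood of the origin, compactness can take its place.

\begin{theo}\label{theo:norm}
Let Assumption~\ref{assu} hold, and suppose that $\boldsymbol 0\in\operatorname{int}\cC$, as when $\cC$ is the unit ball of a norm. Then the conclusion of Theorem~\ref{theo:main} holds.
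\end{theo}

\begin{rema}[Infeasible oracle problems]
If $\boldsymbol0\notin\operatorname{int}\cC$, problem \eqref{R} can be infeasible. In the setting of Theorem~\ref{theo:main}, one may then repeat the call with $\cC$ replaced by the $\ell_\infty$ ball. This makes \eqref{R} a feasible linear program that is bounded below. The proof is the same, except that it counts the faces of two polyhedra instead of one.
\end{rema}

\section{Discussion}\label{sec:discussion}
The proof of Theorem~\ref{theo:main} in \cite{fsb} is brief because it delegates the work to \cite[Theorem~3.1]{bcc}. The proper comparison is therefore with the proof of that theorem, as given in \cite[Theorem~5.24]{ccz}. That proof is not long either, and it has two parts.

The first part shows that every $i$-cut removes the current vertex. It passes to the relaxation defined by the cuts of index at most $i$ and shows, through a face, that the point is still a vertex there. It then compares the disjunctive hull of that relaxation with the hull one level below. In our proof, the chain \eqref{chain} places the relevant points directly in the master, so no second vertex argument or comparison of hulls is needed. The same chain also gives the validity of the cuts and the optimality of the output.

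The second part counts basic solutions of the cut-generating linear program, so it requires the cuts to come from such solutions. The oracle of \cite{fsb} reads its cuts from a relaxation that changes from call to call, and it does not require basic multipliers. The reduction to \cite{bcc} thus needs a further hypothesis or a further argument. Counting optimal faces needs neither, because it uses only the optimality of each cut.

The selection rule and the passage to the lowest unsettled index remain those of \cite{jeroslow,bcc}. Like the earlier proofs, ours gives no useful bound on the number of iterations.

\section{Conclusions}\label{sec:conclusion}
Finite convergence of disjunctive Benders decomposition follows from weak duality, a chain of inclusions, and the finiteness of the set of faces of a polyhedron. The argument applies to the oracle as specified, for any number of subproblems, and extends to every norm.

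\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Theorem~\ref{theo:dual}}
The condition $(-\bz,1)\in(\cS^*)^\circ$ says that $\bz$ satisfies every inequality valid for $\cS$. By (F3), this means $\bz\in\cK$. Hence \eqref{dcgp} has value $d$, and minimizing over $\tau$ first gives the gauge formula. A finite $d$ is attained because $\cC$ is compact and $\cK$ is closed.

By \eqref{weak}, the value of \eqref{cgp} is at most $d$. It is at least $0$ because $(\boldsymbol0,0)$ is feasible, and it is $\infty$ if $\cK=\emptyset$. So let $\cK\neq\emptyset$ and $0<\rho<d$. The compact convex set $\{\hz+\tau\boldsymbol u:0\le\tau\le\rho,\ \boldsymbol u\in\cC\}$ misses $\cK$. By (F3), all of its points violate some $(\ba,\alpha_0)\in\cS^*$. Taking $\tau=0$ and $\tau=\rho$ gives
\[
\alpha_0-\ba^\top\hz>\max\{0,\ \rho\,\sigma_\cC(\ba)\}.
\]
Scale the inequality so that the left side equals $\rho$. Then $\sigma_\cC(\ba)<1$, so \eqref{cgp} has value at least $\rho$. Let $\rho\uparrow d$. \qed

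\subsection{Proof of Proposition~\ref{prop:oracle}}
By the definition of optimal multipliers, $\hat\tau$ is the infimum of the Lagrangian
\[
(\alpha_0-\ba^\top\hz)+(\tau-\ba^\top\bs)+\sum_{r=0,1}(\ba^\top\bw^r-\alpha_0\lambda_r)
\]
over the constraints in the second line of \eqref{R}. These constraints define a product of cones, and the infimum of a linear function over a cone is $0$ or $-\infty$. Hence $\alpha_0-\ba^\top\hz=\hat\tau$, and each of the other terms is nonnegative on its cone. Taking $\tau=1$, $\bs\in\cC$ and $\lambda_r=1$, $\bw^r\in\cQ^r$ shows that $(\ba,\alpha_0)$ is feasible for \eqref{cgp}.

Now consider the final solution of \eqref{R}. The point $\bw^0+\bw^1$ lies in $\hz+\hat\tau\cC$, and we claim that it lies in $\conv(\cS)$. If $\lambda_r>0$, then $\bw^r/\lambda_r$ was accepted by \textsc{typicalOracle} and so belongs to $\cQ^r$. This proves the claim when both weights are positive. If $\lambda_r=0$, then $\bw^{1-r}\in\cQ^{1-r}$ and $G^r\bw^r\ge\boldsymbol0$. Thus $\bw^r$ has zero $\bx$-part, has nonnegative $\boldsymbol t$-part, and satisfies the homogeneous form of each cut in $\Gamma$. Adding it to $\bw^{1-r}$ keeps the point in $\cQ^{1-r}$, which proves the claim.

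By \eqref{weak}, no feasible solution of \eqref{cgp} has value above $\hat\tau$, so $(\ba,\alpha_0)$ is optimal. \qed

\subsection{Proof of Theorem~\ref{theo:main}}\label{proof:main}
Fix a run of the algorithm, or an initial part of one. For $i\in[\ell+1]$, let $\cQ_i$ be the set of points of $\cP$ that satisfy all of its $j$-cuts with $j<i$, and let
\[
\cF_i:=\{\bz\in\cQ_i:\ z_j\in\{0,1\}\text{ for }i\le j\le\ell\}.
\]
Each $i$-cut is valid for the points with $z_i\in\{0,1\}$ in a superset of $\cQ_i$, and hence for $\cF_i$. Therefore every master $\cM$ of the run satisfies
\begin{equation}\label{chain}
\cF_1\subseteq\cF_2\subseteq\dots\subseteq\cF_{\ell+1}\subseteq\cM .
\end{equation}
The set $\cF_1$ is the feasible region of \eqref{prob}. So every master is a nonempty subset of the first one and has an optimal vertex. A returned point lies in $\cF_1$ and is optimal over $\cM$, so it solves \eqref{prob}.

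Suppose the run is infinite. By Assumption~\ref{assu}(iii), there is a least index $i$ with infinitely many $i$-cuts. Once the last cut of lower index has been added, Proposition~\ref{prop:oracle} shows that every $i$-cut solves \eqref{cgp} for the same set
\[
\cS=\{\bz\in\cQ_i:z_i\in\{0,1\}\}.
\]

\emph{One of these calls has $\hat\tau=0$.} By (F2) and the linearity of the normalization, these programs have one polyhedron as their common feasible region. By (F1), two of them have the same set of optimal solutions. The cut from the earlier call is thus optimal for the later call. The later point $\hz$ satisfies that cut, so the later optimal value is $\hat\tau=0$.

\emph{This is impossible.} By Proposition~\ref{prop:oracle}, $\hz$ is a convex combination, with positive weights, of points of $\cS$. For $i<j\le\ell$, these points have $j$-th coordinate in $[0,1]$, while $\hat z_j\in\{0,1\}$, so they all have $j$-th coordinate $\hat z_j$. They therefore lie in $\cF_i$, and by \eqref{chain} in the current master $\cM$. Since $\hz$ is a vertex of $\cM$, they all equal $\hz$. Then $\hat z_i\in\{0,1\}$, contradicting the choice of $i$ at that iteration. \qed

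\subsection{Proof of Theorem~\ref{theo:norm}}
Only the third paragraph of Appendix~\ref{proof:main}, which finds a call with $\hat\tau=0$, needs to change. By (F2), $\cS^*$ is described by finitely many inequalities, so infinitely many of the $i$-cuts make the same subset of them tight. Since $\boldsymbol0\in\operatorname{int}\cC$, the set $\{\ba:\sigma_\cC(\ba)\le1\}$ is compact. Among those cuts there are therefore an earlier one, $\boldsymbol a=(\ba,\alpha_0)$, and a later one, $\boldsymbol a'=(\ba',\alpha_0')$, with $\sigma_\cC(\ba'-\ba)\le\frac12$.

Let $\hz$ and $\hat\tau$ belong to the later call. Because the tight sets agree, $\boldsymbol a'+\varepsilon(\boldsymbol a'-\boldsymbol a)\in\cS^*$ for small $\varepsilon>0$. Since $\hz$ satisfies $\boldsymbol a$, it violates this inequality by at least $(1+\varepsilon)\hat\tau$. Since $\sigma_\cC$ is sublinear, dividing the inequality by $1+\varepsilon/2$ makes it feasible for \eqref{cgp}. Hence $(1+\varepsilon)\hat\tau\le(1+\varepsilon/2)\hat\tau$, and $\hat\tau=0$. \qed

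\end{document}
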